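# Second-Order Asymptotics for Additive Quantum Channels under Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether entangled codewords can improve the dispersion of a quantum channel, but not its capacity, over a whole range of noise parameters. For any finite-dimensional channel followed by heralded erasure, they cannot. For all erasure probabilities with at most one exception, the gain over separable codewords at fixed average error is either linear in the blocklength $n$ or $o(\sqrt n)$. If the Holevo capacity is additive on the tensor powers of a channel, then even a vanishing erasure probability $\delta_n\gg n^{-1/2}$ makes product codewords optimal to second order. Without erasure, the same alternative holds for the Weyl-covariant extension of Lebesgue-almost every channel. We do not decide what happens in the exceptional cases.

## I. Introduction

The coding theorem of Holevo [1] and Schumacher and Westmoreland [2] identifies the classical capacity of a quantum channel $\mathcal W$ as
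$$C(\mathcal W)=\sup_n \tfrac1n\chi(\mathcal W^n),$$
where $\mathcal W^n$ is the $n$-fold tensor power and $\chi$ is the Holevo capacity. We call $\mathcal W$ *additive* if $C(\mathcal W)=\chi(\mathcal W)$. It is *strongly additive* if $\chi(\mathcal W\otimes\mathcal M)=\chi(\mathcal W)+\chi(\mathcal M)$ for every channel $\mathcal M$. Hastings [3] showed that some channels are not additive.

Let $M^*(\mathcal W^n,\varepsilon)$ be the largest size of a code with average error at most $\varepsilon$, and let $M^*_{\rm sep}$ be the same quantity for separable codewords. Tomamichel and Tan [4] proved that
$$\log M^*_{\rm sep}(\mathcal W^n,\varepsilon)=n\chi+\sqrt{nv_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),\tag{1}$$
with constants determined by the image of the channel. They obtained the same expansion for $M^*$ when the channel is image-additive. Song and Fang [5] recently extended it to entanglement-breaking, Hadamard, diagonally covariant and qubit channels, and Zhang and Fang [6] to low-noise channels. These extensions use a criterion that is strictly stronger than strong additivity. Whether strong additivity alone suffices is left open in [5].

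In this work we study the gain
$$\mathcal G_n(\mathcal W,\varepsilon):=\log M^*(\mathcal W^n,\varepsilon)-\log M^*_{\rm sep}(\mathcal W^n,\varepsilon).$$
It is $\Theta(n)$ for non-additive channels and $o(\sqrt n)$ for the classes above. This leaves room for a third regime, in which entanglement helps at second order only. *Can that regime occupy a range of noise parameters, or is it confined to a boundary?* An answer requires a converse that assumes only additivity.

### A. Main Contributions

1. We show that every channel followed by erasure has a threshold. The gain is $\Theta(n)$ on one side and $o(\sqrt n)$ on the other (Theorem 3 and Corollary 4). The second-order expansion remains valid at any distance $\gg n^{-1/2}$ from the threshold, on the additive side.

2. We prove the same alternative without erasure for the Weyl-covariant extension of almost every channel (Theorem 5).

3. We develop a second-order converse that uses only the additivity of the channel with itself (Proposition 8). For inputs that are close to a product of optimal states at most sites, the log-likelihood ratio is asymptotically a Gaussian plus an independent shift. The sender can select the shift, so additivity forces it to be nonpositive.

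Gao, Junge and LaRacuente [7] earlier showed that heavy erasure makes the *first-order* gain small. Our results are at second order and allow arbitrarily light erasure.

## II. Preliminaries

All systems are finite-dimensional and logarithms are natural. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. The logarithm of a state is set to zero on its kernel, so imaginary powers are unitary. For a state $\rho$ on $n$ systems of dimension $d$, let $\rho_{-j}$ be the marginal without site $j$. We use the standard inequality $\rho\le d\,\mathrm{id}\otimes\rho_{-j}$.

### A. Codes and Channels

Codewords are arbitrary states on the $n$ inputs and decoders are arbitrary POVMs. There is no feedback or assistance. For $t\in[0,1]$, define
$$\mathcal E_t(\rho):=t\rho\oplus(1-t)\operatorname{tr}\rho,\qquad \mathcal W_t:=\mathcal E_t\circ\mathcal W .$$
The output arrives with probability $t$. Otherwise the receiver sees an erasure symbol.

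Let $\mathcal N$ have output dimension $d$. Its *Weyl-covariant extension* $\widetilde{\mathcal N}$ takes an additional classical input, which selects one of the $d^2$ Weyl unitaries to apply to the output [8]. With $\pi=\mathrm{id}/d$, we have $\chi(\widetilde{\mathcal N}^n)=\max_\psi D(\mathcal N^n(\psi)\|\pi^{\otimes n})$.

### B. Information Quantities

We use $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ and $V(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma-D(\rho\|\sigma))^2$. Restrict the output space to the support of the image. We need the following facts from [4, Thm. 2 and Lem. 3].

- The Holevo capacity is $\chi=\min_\sigma\max_{\rho\in\operatorname{im}\mathcal W}D(\rho\|\sigma)$. The minimizer $\sigma$, called the *divergence center*, is unique and positive definite.
- Let $\Gamma$ be the set of *peripheral* outputs, those $\beta$ with $D(\beta\|\sigma)=\chi$. An ensemble is optimal exactly when it is supported on $\Gamma$ and has average $\sigma$.
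- The minimum $v_{\min}$ and maximum $v_{\max}$ of the mean of $V(\beta\|\sigma)$ over optimal ensembles are attained by finite ensembles.

In (1), $v_\varepsilon$ equals $v_{\min}$ for $\varepsilon\le\frac12$ and $v_{\max}$ otherwise.

For an additive channel, products of optimal ensembles are optimal. Hence $\mathcal W$ is additive if and only if
$$D(\mathcal W^n(\psi)\|\sigma^{\otimes n})\le n\chi\qquad\text{for all $n$ and all inputs $\psi$.}\tag{2}$$
Erasure multiplies the Holevo information of every ensemble by $t$. For $t>0$, the channel $\mathcal W_t$ therefore has center $\mathcal E_t(\sigma)$, and
$$\chi(\mathcal W_t)=t\chi,\qquad v_\varepsilon(\mathcal W_t)=tv_\varepsilon+t(1-t)\chi^2.\tag{3}$$

The following estimate is proved in Appendix A.

**Lemma 1.** *Let $\rho\le K\omega$ be states, let $\Psi$ purify $\rho$, and set $m(\rho\|\omega):=\|(\log\rho-\log\omega)\Psi\|$. There is an absolute constant $c_0$ such that, for all real $h$,*
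$$m(\rho\|\omega)\le c_0(1+\log K)\|\rho-\omega\|_1^{1/4},\qquad \|(\rho^{ih}-\omega^{ih})\Psi\|\le|h|\,m(\rho\|\omega).$$

## III. Main Results

### A. Channels with Erasure

**Proposition 2.** *For every channel $\mathcal W$ there is a $t^*\in[0,1]$ such that $\mathcal W_t$ is additive if and only if $t\le t^*$.*

**Theorem 3.** *Let $\mathcal W$ be a channel and $\varepsilon\in(0,1)$. Suppose that $t_n\to t>0$ and $\sqrt n\,(t^*-t_n)\to+\infty$. Then*
$$\log M^*(\mathcal W_{t_n}^n,\varepsilon)=nt_n\chi+\sqrt{n\big(tv_\varepsilon+t(1-t)\chi^2\big)}\;\Phi^{-1}(\varepsilon)+o(\sqrt n),$$
*where $\chi$ and $v_\varepsilon$ are those of $\mathcal W$. Product codewords achieve this expansion.*

Together with (1) and the coding theorem, this answers our question for erasure noise.

**Corollary 4.** *For every channel $\mathcal W$ and $\varepsilon\in(0,1)$,*
$$\mathcal G_n(\mathcal W_t,\varepsilon)=\begin{cases}o(\sqrt n)&\text{if }0<t<t^*,\\ \Theta(n)&\text{if }t^*<t\le1.\end{cases}$$

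*Remark 1.* If $\mathcal W$ is additive, then $t^*=1$ and we may let $t_n\to1$. The dispersion in Theorem 3 is then $v_\varepsilon$ itself. Any second-order advantage of entanglement on such a channel is thus destroyed by erasing $\gg\sqrt n$ of the $n$ outputs at random.

*Remark 2.* For strongly additive $\mathcal W$ and fixed $t<1$, the expansion can also be deduced from the criterion in [5]. Corollary 4 depends on removing the assumption of strong additivity.

*Example.* Both regimes can occur for one channel. Let $\mathcal N$ be a non-additive covariant extension [3, 8], and choose a state $\beta$ with $\chi(\mathcal N)<D(\beta\|\pi)<C(\mathcal N)$. Form $\mathcal W$ by adding classical input letters whose outputs are the Weyl conjugates of $\beta$. Then $\chi(\mathcal W)=D(\beta\|\pi)<C(\mathcal W)$, so $t^*<1$. By [7], $C(\mathcal N_t)=t\chi(\mathcal N)+o(t)$ as $t\to0$. Hence $\mathcal W_t$ satisfies (2) for small $t$, and $t^*>0$.

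*Summary of the proof of the direct part.* The argument of [4] applies uniformly in $t$.

*Summary of the proof of the converse part.* From a good code we extract one test and one input whose output divergence is within $O(\sqrt n)$ of the maximum. We then measure the inputs at the erased sites, which the receiver cannot detect. Additivity forces the remaining input to be close to a product of optimal states at most sites. Proposition 8 bounds the performance of such inputs.

### B. Channels without Erasure

**Theorem 5.** *Fix the input and output dimensions. For Lebesgue-almost every channel $\mathcal N$, either $\widetilde{\mathcal N}$ is not additive, or $\mathcal N$ has a unique output $\beta$ of minimum entropy and, for all $\varepsilon\in(0,1)$,*
$$\log M^*(\widetilde{\mathcal N}^n,\varepsilon)=nD(\beta\|\pi)+\sqrt{nV(\beta\|\pi)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$

We do not determine the gain at the fixed value $t=t^*$. In particular, our results do not settle the question of [5] for every strongly additive channel without erasure.

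## IV. Proofs: Almost Product Inputs

Let $U$ be a Stinespring isometry of the channel in question. For a pure input $\psi$, write $\Psi=U^{\otimes n}\psi$, which purifies the output $\rho$. Let $\Pi_j=UU^\dagger$ act on site $j$ and put $\Pi=\Pi_1\cdots\Pi_n$. The unit vectors in the range of $\Pi$ are exactly the dilations of pure inputs.

### A. Two One-Shot Bounds

The first bound is a standard use of pinching; see [9].

**Lemma 6.** *Let $\omega>0$ have $\nu$ distinct eigenvalues, and let $\hat\rho$ be the pinching of $\rho$ by $\omega$. The projector $Q=\{\hat\rho\ge e^R\omega\}$ commutes with $\omega$ and satisfies $\operatorname{tr}Q\omega\le e^{-R}$. For every test $0\le T\le\mathrm{id}$,*
$$\sqrt{\operatorname{tr}T\rho}\le\sqrt{\operatorname{tr}Q\rho}+\sqrt{\nu e^R\operatorname{tr}T\omega}.$$

*Proof.* The first two claims hold because $\hat\rho$ commutes with $\omega$. The pinching inequality $\rho\le\nu\hat\rho$ gives $Q^\perp\rho Q^\perp\le\nu e^R\omega$. Apply the triangle inequality to $T^{1/2}(Q\Psi+Q^\perp\Psi)$. ∎

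The second bound passes from tests to relative entropy by an argument of Efron–Stein type [10].

**Lemma 7.** *Let $\mathcal W$ be a channel, $\omega>0$ an operator on its $n$ outputs, and $\zeta>0$ a state on one output. Suppose that for each site $j$ and all outputs $\rho$ of $\mathcal W^n$,*
$$\rho\le K\,\zeta\otimes\rho_{-j},\qquad K^{-1}\zeta\otimes\omega_j\le\omega\le K\,\zeta\otimes\omega_j,$$
*where $\omega_j$ acts on the other sites. Let $Q$ be a projector that commutes with $\omega$ and has $\operatorname{tr}Q\omega\le e^{-R}$. If a pure input $\psi$ maximizes $\lambda=\operatorname{tr}Q\,\mathcal W^n(\psi)>0$, then*
$$D(\mathcal W^n(\psi)\|\omega)\ge R-c\sqrt{n/\lambda},$$
*where $c$ depends only on $K$.*

*Proof.* Put $L=\log\rho-\log\omega$ and $L_j=\log\rho_{-j}-\log\omega_j$. Since $L_j$ does not act on site $j$, we have $(1-\Pi_j)L_j\Psi=0$. By Lemma 1 and operator monotonicity of the logarithm,
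$$\|(L-L_j)\Psi\|\le m(\rho\|\zeta\otimes\rho_{-j})+\log K\le c_1(K).$$
As $1-\Pi\le\sum_j(1-\Pi_j)$, it follows that $\|(1-\Pi)L\Psi\|\le c_1\sqrt n$.

A maximizer is an eigenvector, so $\Pi Q\Psi=\lambda\Psi$. Therefore
$$\operatorname{Re}\langle Q\Psi,L\Psi\rangle\le\lambda D(\rho\|\omega)+c_1\sqrt{n\lambda}.$$
On the other hand, Jensen's inequality in an eigenbasis of $Q\rho Q$ gives $\operatorname{tr}Q\rho\log\rho\ge\operatorname{tr}Q\rho Q\log(Q\rho Q)$. Since $Q$ commutes with $\omega$,
$$\langle Q\Psi,L\Psi\rangle\ge D(Q\rho Q\|Q\omega Q)\ge\lambda(R+\log\lambda).$$
Combine the two bounds and use $-\log\lambda\le2/\sqrt\lambda$. ∎

### B. Peripheral Subspaces

For the rest of this section, fix a channel $\mathcal N$, a state $\sigma>0$ and a number $\chi$ that satisfy (2). Assume that the set $\Gamma$ of outputs with $D(\beta\|\sigma)=\chi$ is nonempty. The state $\sigma$ need not be the center.

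Lemma 7 with $\zeta=\sigma$ has the following consequence. For every projector $Q$ that commutes with $\sigma^{\otimes n}$, every output $\rho$ and every $x>0$,
$$\operatorname{tr}Q\sigma^{\otimes n}\le e^{-n\chi-x\sqrt n}\quad\Longrightarrow\quad\operatorname{tr}Q\rho\le c^2/x^2.\tag{4}$$

For $\beta\in\Gamma$, let $P_\beta$ project onto the span of the pure inputs with output $\beta$. By strict convexity, $\beta$ is an extreme point of the image. Some mixture of these inputs has support $P_\beta$, and every state supported on $P_\beta$ occurs in a convex decomposition of that mixture. Hence *the inputs with output $\beta$ are exactly the states supported on $P_\beta$.* By compactness, for single-site inputs $\alpha$,
$$D(\mathcal N(\alpha)\|\sigma)\to\chi\quad\Longrightarrow\quad\sup_{\beta\in\Gamma}\operatorname{tr}\alpha P_\beta\to1.\tag{5}$$

**Definition.** Consider pure inputs $\psi$ along a sequence of blocklengths $n\to\infty$. They are *almost product with variance $v$* if there are labels $\beta_1,\dots,\beta_n\in\Gamma$, depending on $n$, such that
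$$\eta:=\frac1n\sum_j\eta_j\to0,\qquad\frac1n\sum_jV(\beta_j\|\sigma)\to v.$$
Here $\eta_j=\|(1-P_{\beta_j})\psi\|^2$, with $P_{\beta_j}$ acting on site $j$.

No rate of convergence is required. Set $G(z,v):=\Pr[\sqrt v\,Z\ge z]$.

**Proposition 8.** *Let the inputs be almost product with variance $v$, with outputs $\rho$. If tests $T$ satisfy $\operatorname{tr}T\sigma^{\otimes n}\le e^{-n\chi-z\sqrt n+o(\sqrt n)}$, then $\limsup\operatorname{tr}T\rho\le G(z,v)$.*

### C. Isolating the Channel Noise

Let $P_j=UP_{\beta_j}U^\dagger\le\Pi_j$, and let $\hat\rho$ be the pinching of $\rho$ by $\sigma^{\otimes n}$. On the support of $\hat\rho$, which carries $\Psi$, define
$$X=\frac{\log\hat\rho-\log\sigma^{\otimes n}-n\chi}{\sqrt n}.$$
For families of vectors, write $x_j\approx y_j$ if $\frac1n\sum_j\|x_j-y_j\|^2\to0$.

**Lemma 9.** *For almost product inputs with variance $v$, uniformly for bounded $s,s'$, we have $P_je^{isX}\Psi\approx e^{isX}\Psi$ and*
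$$\langle e^{isX}\Psi,\Pi e^{is'X}\Psi\rangle=e^{-vss'}\langle e^{isX}\Psi,e^{is'X}\Psi\rangle+o(1).\tag{6}$$

*Proof.* Put $h=s/\sqrt n$ and
$$u_s=(\sigma^{\otimes n})^{-ih}\rho^{ih}\Psi,\qquad w_j=(\sigma^{\otimes(n-1)})^{-ih}\rho_{-j}^{ih}\Psi,$$
where the operators in $w_j$ act on the sites other than $j$. Since $\rho\le(n+1)^d\hat\rho$, Lemma 1 gives $e^{isX}\Psi=e^{-ihn\chi}u_s+o(1)$. It suffices to prove both claims for $u_s$.

We have $(1-\Pi_j)w_j=0$ and $\|(1-P_j)w_j\|^2=\eta_j$. Lemma 1 with $\omega=\sigma\otimes\rho_{-j}$ gives $\|u_s-w_j\|=O(n^{-1/2})$. This proves the first claim.

*(a) The dependence of $u_s$ on one site.* Set
$$\theta=\sqrt\eta+\tfrac1n,\quad\Lambda=\log\tfrac1\theta,\quad\tilde\beta_j=(1-\theta)\beta_j+\theta\sigma,\quad\ell_j=\log\tilde\beta_j-\log\sigma .$$
Then $\|\ell_j\|=O(\Lambda)$ and $\Lambda\le\log n$. The channel is constant on $P_{\beta_j}$, so
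$$\|\rho-\tilde\beta_j\otimes\rho_{-j}\|_1\le4\sqrt{\eta_j}+2\theta.$$
Also $\rho\le O(1/\theta)\,\tilde\beta_j\otimes\rho_{-j}$. By Lemma 1 and Jensen's inequality, the average of $m(\rho\|\tilde\beta_j\otimes\rho_{-j})^2$ over $j$ is $O(\Lambda^2\sqrt\theta)=o(1)$. Consequently
$$\sqrt n\,(u_s-w_j)\approx\sqrt n\,(\sigma^{-ih}\tilde\beta_j^{ih}-1)w_j\approx is\,\ell_jw_j\approx is\,\ell_jP_ju_s.\tag{7}$$
The errors in the last two steps are $O(\Lambda^2/\sqrt n)$ and $O(\Lambda(\sqrt{\eta_j}+n^{-1/2}))$.

*(b) The local variance.* The expectation of $H_j=\chi-\mathcal N^\dagger(\ell_j)$ in an input $\alpha$ is
$$\chi-D(\mathcal N(\alpha)\|\sigma)+D(\mathcal N(\alpha)\|\tilde\beta_j)\ge0.$$
On $P_{\beta_j}$ this equals $D(\beta_j\|\tilde\beta_j)=O(\theta)$. Hence
$$\|H_jP_{\beta_j}\|^2\le\|H_j\|\,\|P_{\beta_j}H_jP_{\beta_j}\|=O(\Lambda\theta),$$
so $\Pi_j\ell_jP_j=\chi P_j+o(1)$ uniformly in $j$. Applying $1-\Pi_j$ to (7) gives
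$$\sqrt n\,(1-\Pi_j)u_s\approx is\,a_ju_s,\qquad a_j:=(\ell_j-\chi)P_j.\tag{8}$$
Here $a_j^\dagger a_j=v_jP_j$ with $v_j=\operatorname{tr}\beta_j(\ell_j-\chi)^2$. The triangle inequality and Lemma 1 give
$$\Big|\sqrt{v_j}-\sqrt{V(\beta_j\|\sigma)}\Big|\le m(\beta_j\|\tilde\beta_j)=O(\theta^{1/4}).$$
Thus the $v_j$ are bounded and their average tends to $v$.

*(c) Telescoping.* Let $k_j=\langle u_s,\Pi_1\cdots\Pi_ju_{s'}\rangle$. By (8) and the first claim,
$$k_{j-1}-k_j=\big\langle(1-\Pi_j)u_s,\ \Pi_1\cdots\Pi_{j-1}(1-\Pi_j)u_{s'}\big\rangle=\frac{ss'v_j}{n}k_{j-1}+e_j,$$
with $\sum_j|e_j|\to0$. Therefore $k_n=k_0\prod_j(1-ss'v_j/n)+o(1)=e^{-vss'}k_0+o(1)$. ∎

### D. Putting Everything Together: Proof of Proposition 8

Fix $z$ and $v$. Let $\lambda$ be the supremum of $\limsup\operatorname{tr}T\rho$ over all sequences allowed by the proposition. We may assume $\lambda>0$. A diagonal argument gives one such sequence with $\operatorname{tr}T\rho\to\lambda$.

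Let $\mu_n$ be the law of $X$ in $\Psi$. Pass to a subsequence along which $\mu_n$ converges vaguely to a measure $\mu$ of mass at most one. By (4), no mass escapes to $+\infty$. Lemma 6, applied at every level $x<z$, gives $\mu[z,\infty)\ge\lambda$.

*The limit has a Gaussian factor.* Let $f(x)=\int\hat f(s)e^{isx}ds$ with $\hat f$ smooth and compactly supported, and put $\varphi(s)=e^{vs^2/2}\int e^{isx}d\mu(x)$. Integrating (6) gives
$$\|\Pi f(X)\Psi\|^2\to\iint\overline{\hat f(s)}\hat f(s')\,e^{-v(s^2+s'^2)/2}\,\varphi(s'-s)\,ds\,ds'.$$
Vague convergence suffices here, because the function of $x$ integrated against $\mu_n$ vanishes at infinity.

The left side is nonnegative, so $\varphi$ is positive definite. By Bochner's theorem, it is the Fourier transform of a positive measure $\kappa$ of mass at most one. Thus $\mu$ is the convolution of $\kappa$ with the law of $\sqrt vZ$, and
$$\|\Pi f(X)\Psi\|^2\to\int\big|\mathbb Ef(x+\sqrt vZ)\big|^2d\kappa(x),\qquad P_jf(X)\Psi\approx f(X)\Psi.\tag{9}$$
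By uniform approximation, (9) holds for all continuous $f$ that vanish at infinity. By (4), it extends to the indicator of $[x,\infty)$ whenever $x$ is not an atom of $\mu$.

For $Q=\{X\ge x\}$ with $Q\Psi\ne0$, the vector $\Psi'=\Pi Q\Psi/\|\Pi Q\Psi\|$ is the dilation of a new input. By Cauchy–Schwarz,
$$\|Q\Psi'\|\ge\frac{|\langle Q\Psi,\Psi'\rangle|}{\|Q\Psi\|}=\frac{\|\Pi Q\Psi\|}{\|Q\Psi\|}.\tag{10}$$

*Case $v>0$.* The measure $\mu$ has no atoms, and $Q=\{X\ge z\}$ is an allowed test. Hence
$$\lambda=\mu[z,\infty)=\int F\,d\kappa,\qquad F(x):=G(z-x,v).$$
Each $P_j$ commutes with $\Pi$, and $\|\Pi Q\Psi\|\ge\lambda-o(1)$. By (9), the new inputs $\Psi'$ are therefore almost product with the same labels. Maximality of $\lambda$, together with (9) and (10), gives
$$\int F^2d\kappa\le\lambda^2=\Big(\int F\,d\kappa\Big)^2.$$
The function $F$ is positive and strictly increasing, and $\kappa$ has mass at most one. Equality in Cauchy–Schwarz thus forces $\kappa$ to be a unit point mass, say at $b$. So $X$ converges in law to $b+\sqrt vZ$.

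Suppose that $b>0$, and take $k$ copies of the input. The projector
$$\big\{\hat\rho^{\otimes k}\ge e^{kn\chi+kb\sqrt n}\sigma^{\otimes kn}\big\}$$
accepts with probability tending to $\frac12$. Then (4) at blocklength $kn$ gives $\frac12\le c^2/(kb^2)$, which fails for large $k$. Hence $b\le0$ and $\lambda=F(b)\le G(z,v)$.

*Case $v=0$.* Only $z>0$ needs proof. Choose $x\in(0,z)$ that is not an atom of $\mu=\kappa$. By (9) and (10), $Q=\{X\ge x\}$ accepts $\Psi'$ with probability tending to one. Applying (4) to $Q^{\otimes k}$ gives $1\le c^2/(kx^2)$ for every $k$. This contradicts $\lambda>0$. ∎

## V. Proofs: Second-Order Approximation

Fix a channel, an input and a reference state $\sigma$. For $S\subseteq[n]$, let $B_S$ be the outputs at the sites in $S$, with state $\rho_S$. For a further system $R$, put
$$D_S=D(\rho_S\|\sigma^{\otimes S}),\qquad D(j|R)=D(\rho_{B_jR}\|\sigma\otimes\rho_R).$$
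The chain rule and data processing give a form of Han's inequality:
$$D_S\le\sum_{j\in S}D(j|B_{S\setminus j}).\tag{11}$$

### A. Proof of Proposition 2

Let $S$ contain each site independently with probability $t$. Then
$$\phi(t):=D\big(\mathcal W_t^n(\psi)\big\|\mathcal E_t(\sigma)^{\otimes n}\big)=\mathbb ED_S .$$
Differentiating and using (11) gives $t\phi'(t)=\mathbb E\sum_{j\in S}D(j|B_{S\setminus j})\ge\phi(t)$. Thus $\phi(t)/t$ is continuous and nondecreasing, and the condition $\phi(t)\le nt\chi$ defines a closed interval containing $0$. Intersect these intervals over all $n$ and $\psi$, and use (2). ∎

### B. Proof of the Direct Part of Theorem 3

We follow [4]. For a finite ensemble $\{p_x,\beta_x\}$ with average $\sigma$, draw $x$ and let $\xi$ be the Nussbaum–Szkoła log-likelihood ratio of $(\beta_x,\sigma)$, defined in Appendix A. For every $r$, Li's test [11] and the Wang–Renner bound [12] give a product code with
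$$\log M\ge r-O(\log n),\qquad p_{\rm err}\le\Pr[\xi_1+\dots+\xi_n\le r]+O(n^{-1/2}).$$
Here the $\xi_j$ are independent copies of $\xi$, and the constants are absolute.

Choose an optimal ensemble that attains $v_\varepsilon$. Erasure replaces $\xi$ by $0$ with probability $1-t_n$. The resulting variables are uniformly bounded, have mean $t_n\chi$, and have variance tending to the value in (3). The central limit theorem, or Chebyshev's inequality if that value is zero, gives the lower bound. ∎

### C. Measuring the Erased Inputs

Return to the setting of Section IV.B. Let $S$ contain each site independently with probability $1-\delta_n$, where $0<\delta_n<1$. Measure every input outside $S$ with a fixed finite, rank-one, informationally complete POVM. Let $Y_j$ be the outcome at site $j$, and let $\psi^{S,y}$ be the remaining pure input.

Conditioning on random sites to remove correlations is a known device [13]. Its quantum version, which we adapt, is due to Brandão and Harrow [14].

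**Lemma 10.** *Suppose that $\Delta:=(1-\delta_n)n\chi-\mathbb ED_S=o(\delta_nn)$. Then there are labels $\beta_j(S,y)\in\Gamma$ such that*
$$\mathbb E\sum_{j\in S}\|(1-P_{\beta_j})\psi^{S,y}\|^2=o(n).$$

*Proof.* Applying (2) to each $\psi^{S,y}$ gives $D_S+I(Y_{S^c}:B_S)\le|S|\chi$. With $J_j=\{k\notin S:k<j\}$, the chain rule yields
$$\mathbb E\sum_{j\notin S}I(Y_j:B_S|Y_{J_j})\le\Delta.$$

For any state $\alpha$ on one input $A$ and a system $R$, informational completeness and Pinsker's inequality give $\|\alpha_{AR}-\alpha_A\otimes\alpha_R\|_1=O(\sqrt{I(Y:R)})$. The Alicki–Fannes inequality [15] then gives $I(B:R)=O(I(Y:R)^{1/4})$, with a constant independent of $R$. By Jensen's inequality,
$$\mathbb E\sum_{j\notin S}I(B_j:B_S|Y_{J_j})=O\Big(\delta_nn\big(\Delta/\delta_nn\big)^{1/4}\Big)=o(\delta_nn).$$

For $j\notin S$, the chain rule and data processing give
$$D(j|Y_{S^c\setminus j})\ge D(j|Y_{J_j})\ge D(j|B_{S\setminus j})-I(B_j:B_S|Y_{J_j}).$$
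Sum over $j\notin S$ and take expectations. Neither $D(j|Y_{S^c\setminus j})$ nor $D(j|B_{S\setminus j})$ depends on whether $j\in S$. Multiplying by $(1-\delta_n)/\delta_n$ therefore turns their sums into sums over $j\in S$. With (11), we obtain
$$\mathbb E\sum_{j\in S}D(j|Y_{S^c})\ge\mathbb ED_S-o(n)=\mathbb E|S|\chi-o(n).$$
The term $D(j|Y_{S^c})$ is the mean divergence from $\sigma$ of the $j$th output of $\psi^{S,y}$. Each such divergence is at most $\chi$. The claim follows from Markov's inequality and (5). ∎

### D. Proof of the Converse Part of Theorem 3

**Proposition 11.** *Let $\mathcal N$ be additive, with constants $\chi,v_{\min},v_{\max}$, and set $\bar G(x)=\max_{v_{\min}\le v\le v_{\max}}G(x,v)$. Suppose that $\delta_n\to\delta\in[0,1)$ and $\delta_n\sqrt n\to\infty$. Then codes for $\mathcal N_{1-\delta_n}^n$ with $\log M\ge(1-\delta_n)n\chi+z\sqrt n$ satisfy*
$$\limsup\,(1-p_{\rm err})\le\mathbb E\,\bar G\bigg(\frac{z-\chi\sqrt{\delta(1-\delta)}\,Z}{\sqrt{1-\delta}}\bigg).\tag{12}$$

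*Proof.* Pass to a subsequence with $1-p_{\rm err}\to\lambda>0$.

*1. A choice of reference state.* As in [4], we mix several product states. Let $\tau_1=\sigma,\tau_2,\dots$ be dense among the states $\tau\ge\sigma/2$. With $\mathcal E=\mathcal E_{1-\delta_n}$, put
$$\bar\omega=\sum_{k\ge1}2^{-k}\mathcal E(\tau_k)^{\otimes n}.$$
Round its eigenvalues up to integer powers of $e$ to obtain $\omega$. Then $\bar\omega\le\omega\le e\bar\omega$, and $\omega$ has $O(n\log n)$ distinct eigenvalues. The hypotheses of Lemma 7 hold with $\zeta=\mathcal E(\pi)$, $\omega_j=\bar\omega_{-j}$ and a constant $K$ independent of $n$.

*2. Reduction to one input.* All but a fraction $1/n$ of the decoding operators $T$ have $\operatorname{tr}T\omega\le en/M$. One of these accepts the output of its codeword with probability at least $\lambda-o(1)$. Apply Lemma 6 with
$$R=(1-\delta_n)n\chi+z\sqrt n-3\log n,$$
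and then Lemma 7. We obtain a projector $Q$ with $\operatorname{tr}Q\omega\le e^{-R}$, and a pure input $\psi$ whose output it accepts with probability at least $\lambda-o(1)$. Since $\bar\omega\le\omega$, this input also satisfies
$$\mathbb E\,D\Big(\rho_S\Big\|\sum_k2^{-k}\tau_k^{\otimes S}\Big)\ge(1-\delta_n)n\chi-O(\sqrt n).\tag{13}$$
Keeping only $k=1$ shows that $\Delta=O(\sqrt n)=o(\delta_nn)$. So Lemma 10 applies.

*3. The labels are centered.* Let $\rho^{S,y}$ be the output of $\psi^{S,y}$, and let $\bar\rho$ be the average of its one-site marginals. By convexity, (13) also holds with $\rho^{S,y}$ in place of $\rho_S$. By (2), for each $k$ the divergence is then at most
$$k\log2+|S|\chi-|S|\gamma_k(\bar\rho),\qquad\gamma_k(\bar\rho):=\max_{l\le k}\operatorname{tr}\bar\rho(\log\tau_l-\log\sigma)\ge0.$$
Thus $\gamma_k(\bar\rho)\to0$ in probability for each fixed $k$.

Taking $\tau_l$ close to $(\bar\rho+\sigma)/2$ shows that $\sup_k\gamma_k(\bar\rho)\ge\frac12D(\bar\rho\|\sigma)$. By compactness, $\bar\rho\to\sigma$ in probability. By Lemma 10, the average label also tends to $\sigma$ in probability. Since $\Gamma$ is compact and $V(\cdot\|\sigma)$ is continuous, the distance of
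$$\bar v:=\frac1{|S|}\sum_{j\in S}V(\beta_j\|\sigma)$$
from $[v_{\min},v_{\max}]$ tends to zero in probability.

*4. Conclusion.* Let $Q_S$ be the diagonal block of $Q$ for the erasure pattern $S$. The acceptance probability is the mean of $p:=\operatorname{tr}Q_S\rho^{S,y}$. We have $\mathbb E\operatorname{tr}Q_S\sigma^{\otimes S}\le2e^{-R}$. With probability tending to one, therefore,
$$\operatorname{tr}Q_S\sigma^{\otimes S}\le ne^{-R}=:e^{-|S|\chi-z_S\sqrt{|S|}}.$$
Since $|S|$ is binomial, $z_S$ converges in law to the argument of $\bar G$ in (12).

Pass to a subsequence along which $(z_S,\bar v,p)$ converges in law. By the preceding steps, every point $(z',v',p')$ in the support of the limit is a limit of realizations to which Proposition 8 applies, with $v'\in[v_{\min},v_{\max}]$. Hence $p'\le\bar G(z')$. Taking expectations proves (12). ∎

We now complete the proof of Theorem 3. If $\chi=0$, the channel is constant and the claim is trivial. Otherwise, apply Proposition 11 to $\mathcal N=\mathcal W_{t'}$ with $\delta_n=1-t_n/t'$. The channel $\mathcal W_{t_n}$ arises from $\mathcal N_{1-\delta_n}$ by merging the erasure symbols, so the bound applies to it.

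- If $t=t^*$, take $t'=t^*$, so that $\delta=0$.
- If $t<t^*$, take $t'\in(t,t^*]$ and let $t'\downarrow t$ after $n\to\infty$. The variances in (3) stay positive, so the right side of (12) is continuous in this limit.

In both cases, codes with $\log M\ge nt_n\chi+z\sqrt n$ have limiting success probability at most $\bar G(z)$, computed for $\mathcal W_t$. This is less than $1-\varepsilon$ whenever $z>\sqrt{v_\varepsilon(\mathcal W_t)}\,\Phi^{-1}(\varepsilon)$. ∎

### E. Proof of Theorem 5

Put $r(\mathcal N)=\max_\psi D(\mathcal N(\psi)\|\pi)$. Let $\mathcal A$ be the closed set of channels with additive extension. These are the channels that satisfy (2) with $\sigma=\pi$ and $\chi=r(\mathcal N)$. For $\mathcal N\in\mathcal A$, a maximizing output $\beta=\mathcal N(\psi_0)$ with $\psi_0$ pure, and $\delta\in(0,1)$, define
$$\mathcal N_{\delta,\beta}=(1-\delta)\mathcal N+\delta\beta\operatorname{tr}.$$
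This channel replaces the input by $\psi_0$ with probability $\delta$ and then applies $\mathcal N$. Hence it lies in $\mathcal A$ and has the same value of $r$. By strict convexity, $\beta$ is its only maximizing output. The next lemma is proved in Appendix B.

**Lemma 12.** *Almost every member of $\mathcal A$ has the form $\mathcal N_{\delta,\beta}$ with $\mathcal N\in\mathcal A$ and $\delta\in(0,1)$.*

It remains to prove the expansion for the extension of such a channel. The direct part is (1). For the converse, we may assume that $\beta$ is the only maximizing output of $\mathcal N$, by replacing $\mathcal N$ with $\mathcal N_{\delta/2,\beta}$ and adjusting $\delta$.

Take codes with $\log M\ge nr+z\sqrt n$ and success probability tending to $\lambda>0$. Every output is a mixture of Weyl conjugates of outputs of $\mathcal N_{\delta,\beta}^n$, and $\pi^{\otimes n}$ is invariant under these conjugations. Step 2 above, with $\omega=\pi^{\otimes n}$, therefore gives a projector $Q$ and a pure input $\psi$ such that
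$$\operatorname{tr}Q\pi^{\otimes n}\le n^3e^{-nr-z\sqrt n},\qquad\operatorname{tr}Q\,\mathcal N^n_{\delta,\beta}(\psi)\ge\lambda-o(1),$$
and $D(\mathcal N_{\delta,\beta}^n(\psi)\|\pi^{\otimes n})\ge nr-O(\sqrt n)$.

By convexity, this divergence is at most $\mathbb ED_S+\delta nr$, where $D_S$ refers to $\mathcal N$. So $\Delta=O(\sqrt n)$ and Lemma 10 applies. Moreover,
$$\mathcal N_{\delta,\beta}^n(\psi)=\mathbb E\,\mathcal N^n\big(\psi^{S,y}\otimes\psi_0^{\otimes S^c}\big).$$
Outside events of vanishing probability, the inputs on the right are almost product with all labels equal to $\beta$. Proposition 8 gives $\lambda\le G(z,V(\beta\|\pi))$, which is the required converse. ∎

## Appendix A: Proof of Lemma 1

Write $\rho=\sum_ar_a|a\rangle\langle a|$ and $\omega=\sum_bw_b|b\rangle\langle b|$ in their eigenbases. The Nussbaum–Szkoła log-likelihood ratio $\xi$ [16] takes the value $\log(r_a/w_b)$ with probability $r_a|\langle a|b\rangle|^2$. Expanding in the two bases gives
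$$m(\rho\|\omega)^2=\mathbb E\xi^2,\qquad\|(\rho^{ih}-\omega^{ih})\Psi\|^2=\mathbb E|e^{ih\xi}-1|^2\le h^2\,\mathbb E\xi^2.$$
This proves the second claim.

We have $\mathbb Ee^{-\xi}\le1$ and $\mathbb Ee^{\xi}=\operatorname{tr}\rho^2\omega^{-1}\le K$. Hence $\mathbb E\xi^4=O((1+\log K)^4)$. The Powers–Størmer inequality gives
$$\mathbb E(1-e^{-\xi/2})^2\le\|\sqrt\rho-\sqrt\omega\|_2^2\le\|\rho-\omega\|_1 .$$
The first claim now follows from Cauchy–Schwarz and the scalar inequality $x^2\le|x|(2+|x|)\,|1-e^{-x/2}|$. ∎

## Appendix B: Proof of Lemma 12

The statement is analogous to the fact that endpoints of transport rays form a null set [17].

We may work in the interior of the set of channels, where all outputs are positive definite. The function $r$ is convex. Where it is differentiable, its derivative in the direction $O\operatorname{tr}(\cdot)$, with $O$ traceless and Hermitian, equals $\operatorname{tr}O\log\beta$ for every maximizing output $\beta$. At such points, $\beta=\beta(\mathcal N)$ is therefore unique and is a smooth function of $\nabla r(\mathcal N)$.

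By Alexandrov's theorem, $\nabla r$ is differentiable almost everywhere. Up to a null set, the interior is thus a countable union of measurable sets on each of which $\beta(\cdot)$ is Lipschitz.

Let $\mathcal X$ be the set of members of $\mathcal A$ that do not have the stated form. It is Borel, because its complement in $\mathcal A$ is $\sigma$-compact. Suppose that it has positive measure. Then it contains a compact set $\mathcal K$ of positive measure on which $\beta(\cdot)$ is Lipschitz. For all small $\delta>0$, the map $\mathcal N\mapsto\mathcal N_{\delta,\beta(\mathcal N)}$ is bi-Lipschitz on $\mathcal K$. Its image $\mathcal K_\delta$ therefore has positive measure.

These images are pairwise disjoint. Indeed, suppose that $\mathcal N_{\delta,\beta}=\mathcal N'_{\delta',\beta'}$ with $\mathcal N,\mathcal N'\in\mathcal K$ and $\delta<\delta'$. The maximizing output of this channel is unique, so $\beta=\beta'$. Then $\mathcal N=\mathcal N'_{\delta'',\beta}$ with $1-\delta''=(1-\delta')/(1-\delta)$, contrary to $\mathcal N\in\mathcal X$.

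We have obtained uncountably many disjoint sets of positive Lebesgue measure, which is impossible. ∎
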